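\documentclass[11pt,fleqn]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tvu}{\mathbf{u}}
\newcommand{\INT}{\mathit{INT}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\coNP}{\textsf{coNP}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\AR}{\forall\mathbb{R}}
\newcommand{\Grd}{\mathrm{Grd}}

\begin{document}

\title{The Interval-Valued Grounded Semantics of Weighted Argumentation Frameworks Is \coNP-Hard\\ for Every Smooth T-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted abstract dialectical frameworks give Dung's argumentation frameworks a graded semantics once conjunction is read as a t-norm and partial information as an interval of degrees. We show that the grounded semantics, which is classically computable in polynomial time, then becomes \coNP-hard for \emph{every} t-norm that is twice continuously differentiable on the closed unit square. It is hard even to tell whether an argument is fully accepted or almost entirely undecided. This holds for bipartite frameworks in which one argument has weight $1/2$ and all others have weight $1$. The result covers the product t-norm, which underlies several established gradual semantics. The G\"odel and \L{}ukasiewicz t-norms remain tractable. For semialgebraic strict t-norms that satisfy a regularity and a monotonicity condition, and with weights $2^{-k}$ given by a binary exponent $k$, we prove a dichotomy between \coNP-hardness and membership in $\ER\cap\AR$. The h-categoriser lies exactly on its boundary.
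\end{abstract}

\section{Introduction}\label{sec:intro}

Abstract argumentation evaluates arguments by looking only at how they are related. Most semantics for Dung's argumentation frameworks (AFs) \cite{Dung} are intractable. The grounded semantics is the main exception: it collects what is beyond doubt by iterating a monotone operator, and this takes polynomial time. Tractability survives in bipolar abstract dialectical frameworks (ADFs), where each link is supporting or attacking \cite{SW}.

Brewka, P\"uhrer, Strass, Wallner and Woltran \cite{wADF} introduced weighted ADFs, which extend this operator to arbitrary acceptance degrees. For finitely many degrees they show that the classical complexity upper bounds persist. For the unit interval they give one hardness result, which places an arbitrary propositional formula inside an acceptance condition. They propose weighted AFs and weighted bipolar ADFs as the next objects of study, pointing to the low complexity of the classical subclasses.

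This raises a basic question: can one have degrees of acceptance and keep a tractable grounded semantics? In a weighted AF, an argument $a$ with weight $w_a$ is accepted to the extent that its attackers are not:
\begin{equation}\label{eq:af}
x_a \;=\; w_a\otimes\bigotimes_{b\text{ attacks }a}(1-x_b).
\end{equation}
Here $\otimes$ is a t-norm, that is, a many-valued conjunction. For the product, these equations also occur in Gabbay's equational approach \cite{Gabbay}, in social argumentation \cite{LM} and in DF-QuAD \cite{Rago}. Under the interval ordering of \cite{wADF}, the grounded semantics starts with $[0,1]$ for each argument and uses \eqref{eq:af} to shrink these intervals. Each step is a direct evaluation, and the process always converges.

The goal of this paper is to show that its limit is nevertheless \coNP-hard to approximate, and that no smooth choice of $\otimes$ helps (Theorem~\ref{thm:smooth}). Smooth means twice continuously differentiable on $[0,1]^2$. The hard instances are ordinary bipartite AFs in which a single unattacked argument has weight $1/2$. Since all links are attacks, the lower bound also applies to weighted bipolar ADFs with these connectives.

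The reason is that short cycles can add. If degrees extremely close to $0$ or $1$ are measured by their log-odds, then conjunction and disjunction act as minimum and maximum, and a cycle through one of each computes a fixed multiple $\kappa$ of a sum. When $\kappa>1/2$, these operations can force a monotone iteration to pass through all assignments of a Boolean formula. Smooth t-norms have $\kappa=1$. The value $\kappa=1/2$ is a threshold for regular semialgebraic t-norms with monotone elasticity, when weights may have binary exponents (Theorem~\ref{thm:dichotomy}).

Section~\ref{sec:background} recalls weighted ADFs and t-norms, and Section~\ref{sec:framework} defines weighted AFs. Section~\ref{sec:complexity} proves the hardness results. Section~\ref{sec:alternative} treats t-norms that escape them. Section~\ref{sec:conclusions} discusses earlier work and open questions.

\section{Background}\label{sec:background}

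A weighted ADF (wADF) $D$ \cite{wADF} has a set of statements, a set $V$ of values, and for each statement $s$ an acceptance condition $C_s$ that maps values of the parents of $s$ to a value. An information ordering $\leq_i$ on $V\cup\{\tvu\}$ has the undefined value $\tvu$ as its least element. A completion of an interpretation $v$ is an interpretation $v'\geq_i v$ that does not use $\tvu$. The characteristic operator sets $\Gamma_D(v)(s)$ to the greatest lower bound of $C_s(v')$ over all completions $v'$ of $v$. The \emph{grounded} interpretation is the least fixpoint of $\Gamma_D$. An interpretation is \emph{admissible} if $v\leq_i\Gamma_D(v)$, and \emph{preferred} if it is maximal admissible. We use the structure $\INT$ of \cite[Section~5]{wADF}: values are the closed subintervals of $[0,1]$, and smaller intervals are more informative.

A \emph{t-norm} is an associative, commutative and monotone operation $\otimes$ on $[0,1]$ with neutral element $1$ \cite{KMP}. All t-norms in this paper are continuous. The dual disjunction is $x\oplus y=1-((1-x)\otimes(1-y))$. The basic examples are the G\"odel t-norm $\min(x,y)$, the \L{}ukasiewicz t-norm $\max(0,x+y-1)$, and the product. A t-norm is \emph{strict} if it has a \emph{generator}, here meaning a decreasing bijection $g:[0,1]\to[0,\infty]$ with $g(x\otimes y)=g(x)+g(y)$.

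We write $A\asymp B$ if $A/B$ lies between two positive constants. These constants, and those hidden in $O(\cdot)$, depend only on the t-norm.

\begin{definition}
A t-norm is \emph{smooth} if it is twice continuously differentiable on the closed square $[0,1]^2$. It is \emph{regular} if it is strict and its generator is continuously differentiable on $(0,1)$ with $g'<0$. A regular t-norm has \emph{exponents} $(\alpha,\beta)$, for rational $\alpha\geq0$ and $\beta>0$, if
\[
-g'(x)\asymp x^{-\alpha-1}(1-x)^{\beta-1}\quad\text{on }(0,1).
\]
\end{definition}

A monotone map $H:[0,1]^n\to[0,1]^n$ has a least and a greatest fixpoint. The least fixpoint lies below every \emph{prefixpoint}, that is, every $z$ with $H(z)\leq z$. If $H$ is continuous, the least fixpoint is the limit of $H^k(0)$. The class $\ER$ consists of the problems reducible in polynomial time to the existential theory of the reals, and $\AR$ consists of their complements.

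\section{The General Framework}\label{sec:framework}

We follow the suggestion of \cite{wADF} and apply the usual embedding of AFs into ADFs.

\begin{definition}
A \emph{weighted AF} (wAF) is a finite set $A$ of arguments with an attack relation and weights $w_a\in[0,1]$. Its wADF over $\INT$ has the acceptance formulas
\[
\varphi_a=[w_a,w_a]\wedge\bigwedge_{b\text{ attacks }a}\neg b,
\]
where $[p,q]\wedge[p',q']=[p\otimes p',q\otimes q']$ and $\neg[p,q]=[1-q,1-p]$.
\end{definition}

For the G\"odel t-norm these are the interval connectives of \cite{wADF}. Let $F:[0,1]^A\to[0,1]^A$ be given by the right-hand sides of \eqref{eq:af}. This map is continuous and order-reversing. We call its fixpoints \emph{solutions}.

\begin{proposition}\label{prop:basic}
For every wAF the following hold.
\begin{enumerate}
\item The grounded interpretation is $a\mapsto[x^-_a,x^+_a]$, where $x^-=\lim_k F^{2k}(0)$ and $x^+=\lim_k F^{2k+1}(0)$.
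\item The preferred interpretations are the maps $a\mapsto[x_a,x_a]$ for solutions $x$. Every solution satisfies $x^-\leq x\leq x^+$.
\item If the attack graph is bipartite, then $x^-_a$ and $x^+_a$ are the least and the greatest value of $a$ in a solution.
\end{enumerate}
\end{proposition}
\begin{proof}
The values $\tvu$ and $[0,1]$ have the same completions, and the connectives preserve inclusion. Hence $\Gamma_D$ maps the box $[p,q]$ to $[F(q),F(p)]$, reading $\tvu$ as $[0,1]$. The iterates of $[0,1]^A$ shrink and contain every fixpoint. Their limit is a fixpoint by continuity. This gives the first item and the bounds in the second.

If $v$ is admissible, then $F$ maps its box into itself, so the box contains a solution by Brouwer's theorem. A solution is admissible and $\leq_i$-maximal. This proves the second item.

Finally, $x^-=F(x^+)$ and $x^+=F(x^-)$. So in a bipartite graph, taking $x^-$ on either side and $x^+$ on the other gives a solution.
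\end{proof}

If all weights are $1$, the grounded values are $[1,1]$, $[0,0]$ and $[0,1]$, and they form Dung's grounded labelling. The set-valued ``generalized partial interpretations'' proposed at the end of \cite{wADF} give the same grounded intervals as above, because each $F_a$ maps a box $[p,q]$ onto $[F_a(q),F_a(p)]$.

\begin{example}
Let $\otimes$ be the product. Two mutually attacking arguments of weight $1/2$ both receive $[1/3,1/3]$. Now take two camps of two arguments each, all of weight $4/5$, where each argument attacks both members of the other camp. The map $x\mapsto\frac45(1-x)^2$ has exactly one orbit of period two, and every argument receives $[(3-\sqrt5)/8,(3+\sqrt5)/8]$. The endpoints describe the two ways in which one camp can prevail.\hfill$\diamond$
\end{example}

We study the threshold query suggested in \cite{wADF}.

\begin{definition}
The problem $\Grd(\otimes)$ asks, for a wAF with rational weights in binary, an argument $a$ and a rational $r$, whether $x^-_a>r$. In $\Grd^*(\otimes)$, a weight may also be given as $2^{-k}$ with $k$ in binary.
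\end{definition}

It is easier to design monotone systems than attack graphs. A \emph{network} has finitely many variables over $[0,1]$. Each variable $z$ has one equation, of the form $z=z'\otimes z''$, $z=z'\oplus z''$, $z=w$ or $z=1-w$, where $w$ is a constant.

\begin{lemma}\label{lem:network}
A network can be translated in polynomial time into a bipartite wAF with at most two attackers per argument. The variables are among the arguments, and the solutions correspond bijectively. Each constant equation contributes one unattacked argument of weight $w$, and all other weights are $1$. In particular, $x^-_z$ and $x^+_z$ are the values of $z$ in the least and the greatest solution of the network.
\end{lemma}
\begin{proof}
For $z=z'\otimes z''$, let each operand attack a new argument, and let these two arguments attack $z$. For $z=z'\oplus z''$, copy each operand along a new path of two attacks. Let both copies attack a new argument, which attacks $z$. For $z=w$, give $z$ weight $w$. For $z=1-w$, let a new argument of weight $w$ attack $z$. The variables determine the values of all new arguments, and all paths introduced between variables have even length. Now apply Proposition~\ref{prop:basic}.
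\end{proof}

\section{Computational Complexity}\label{sec:complexity}

Our main result needs no computability assumption on the t-norm.

\begin{theorem}\label{thm:smooth}
Let $\otimes$ be a smooth t-norm and $0<\varepsilon<1/2$. From a CNF formula $\psi$ one can compute in polynomial time a wAF with an argument $z$ whose grounded value
\begin{itemize}
\item is $[1,1]$ if $\psi$ is unsatisfiable, and
\item contains $[\varepsilon,1]$ if $\psi$ is satisfiable.
\end{itemize}
The wAF is bipartite, and each argument has at most two attackers. One unattacked argument has weight $1/2$, and all other arguments have weight $1$. In particular, $\Grd(\otimes)$ is \coNP-hard.
\end{theorem}

When very small weights can be written down directly, the construction covers a wider class.

\begin{theorem}\label{thm:exponents}
Let $\otimes$ be regular with exponents $\alpha<\beta$, and let $0<\varepsilon<1/2$. Then $\Grd^*(\otimes)$ is \coNP-hard, even for bipartite wAFs under the promise that $x^-_a\geq1-\varepsilon$ or $x^-_a\leq\varepsilon$.
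\end{theorem}

We prove Theorem~\ref{thm:exponents} first. Let $\ell(x)=\ln(x/(1-x))$ denote the log-odds of a degree $x$, so that $\ell(1-x)=-\ell(x)$. The following lemma identifies three operations on log-odds. Its error bounds are uniform, however large the operands are.

\begin{lemma}\label{lem:gates}
Let $\otimes$ have exponents $(\alpha,\beta)$, and put $\kappa=\beta/(\alpha+\beta)$. Let $a,b\in(0,1)$, $p=\ell(a)$ and $q=\ell(b)$.
\begin{enumerate}
\item If $p,q\geq0$, then $\ell(a\otimes b)=\min(p,q)+O(1)$.
\item If $p,q\leq0$, then $\ell(a\oplus b)=\max(p,q)+O(1)$. This also holds for $a=0$.
\item If $p\leq0\leq q$, then every solution of the cycle
\begin{equation}\label{eq:cycle}
y=b\otimes y',\qquad y'=a\oplus y
\end{equation}
satisfies $\ell(y)=\kappa(p+q)+O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $G=g\circ\ell^{-1}$. For $u=\ell(x)$ we have $-G'(u)=-g'(x)\,x(1-x)\asymp x^{-\alpha}(1-x)^\beta$. Hence
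\begin{equation}\label{eq:G}
-G'(u)\asymp e^{-\alpha u}\ \ (u\leq0),\qquad -G'(u)\asymp e^{-\beta u}\ \ (u\geq0).
\end{equation}
Let $u_0=G^{-1}(2G(0))$. As $G(\infty)=0$, integration gives $G(u)\asymp e^{-\beta u}$ for $u\geq u_0$.

For the first item let $r=\ell(a\otimes b)$ and $m=\min(p,q)$. Then $G(r)=G(p)+G(q)$ lies between $G(m)$ and $2G(m)\leq2G(0)$. Thus $r\geq u_0$ and $e^{-\beta r}\asymp e^{-\beta m}$. The second item is dual, and it is exact for $a=0$.

In the third item, strictness gives $0<y<y'<1$. With $r=\ell(y)$ and $r'=\ell(y')$, the equations \eqref{eq:cycle} read
\[
G(r)-G(r')=G(q),\qquad G(-r')-G(-r)=G(-p).
\]
Both right-hand sides are at most $G(0)$. By \eqref{eq:G}, $-G'$ is bounded below by a positive constant on $(-\infty,0]$. So the first equation bounds the length of the negative part of $[r,r']$, and the second bounds the length of its positive part. Therefore $r'-r=O(1)$.

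By Cauchy's mean value theorem, some $u\in(r,r')$ satisfies
\[
\frac{G'(-u)}{G'(u)}=\frac{G(-p)}{G(q)}\asymp e^{\beta(p+q)}.
\]
By \eqref{eq:G}, the left-hand side is $\asymp e^{(\alpha+\beta)u}$ for either sign of $u$. Hence $u=\kappa(p+q)+O(1)$, and the same holds for $r$.
\end{proof}

Note that $\alpha<\beta$ means $1/2<\kappa\leq1$. We next encode satisfiability using the error-free versions of these operations.

A \emph{$\kappa$-circuit} is an acyclic circuit with one input $X$, rational constants, and binary gates $\max$, $\min$ and $M(p,q)=\kappa(p+q)$. The input may be $-\infty$ and is used only in one gate $\max(X,-9)$. The circuit is \emph{safe} at $X$ if both operands of each $\max$ are at most $-1/2$, both operands of each $\min$ are at least $1/2$, and each gate $M(p,q)$ has $p\leq-1/2$ and $q\geq1/2$.

\begin{lemma}\label{lem:circuit}
Fix a rational $\kappa\in(1/2,1]$. From a CNF formula $\psi$ one can compute in polynomial time a rational $\delta\in(0,1/8]$ and a $\kappa$-circuit with outputs $f$ and $o$. The circuit is safe at all $X\leq-5$. With $\hat X=\max(X,-9)$, it satisfies:
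\begin{enumerate}
\item $o(X)=\kappa(\hat X+6)$;
\item if $\psi$ is unsatisfiable, then $f(X)\geq\hat X+\delta$ for all $X\leq-5$;
\item if $\psi$ is satisfiable, then $f(X^*)\leq X^*-\delta$ for some $X^*\in[-9,-7]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The output $o$ is $M(\hat X,6)$. Let $\psi$ have variables $P_1,\dots,P_n$, at least one clause, and no empty clause. Put $\eta=1$ if $\kappa=1$. Otherwise put $R=\kappa/(1-\kappa)>1$ and $\eta=\min(1,R-1)$. Let $c_i=\eta2^{-i}$ and $\delta=c_n/4$. Throughout, $X\leq-5$.

\emph{Assignments.} Define
\[
h_1=\eta(\hat X+8),\qquad h_{i+1}=|h_i|-c_i.
\]
All $|h_i|$ are at most $3$. We read $P_i$ as true if $h_i>0$.

Every sign pattern $\sigma\in\{-1,1\}^n$ occurs with $\sigma_ih_i\geq c_n$ for all $i\leq n$, at some $X\in[-9,-7]$. To see this, start from $h_{n+1}=0$ and put $h_i=\sigma_i(h_{i+1}+c_i)$. By downward induction, $|h_{i+1}|\leq c_i-c_n$, and therefore $c_n\leq h_{i+1}+c_i\leq2c_i-c_n$. So the recurrence holds, $\sigma_ih_i\geq c_n$, and $|h_1|\leq\eta$. Take $X=-8+h_1/\eta$.

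\emph{A monotone computation.} The $h_i$ are not monotone in $X$, but $p_i=\hat X+h_i$ and $q_i=\hat X-h_i$ are:
\begin{align*}
p_1&=(1+\eta)(\hat X+8)-8, & p_{i+1}&=\max(p_i,q_i)-c_i,\\
q_1&=(1-\eta)(\hat X+8)-8, & q_{i+1}&=\min(p_i,q_i)+c_i.
\end{align*}
Give the literal $P_i$ the value $q_i$ and the literal $\neg P_i$ the value $p_i$, and let
\[
f_0=2\delta+\max_{\text{clauses }C}\ \min_{L\in C}\ \text{value}(L).
\]
A false literal has value at least $\hat X$. If $\psi$ is unsatisfiable, some clause has only false literals, so $f_0\geq\hat X+2\delta$. If $\psi$ is satisfiable, choose $X^*$ as above for a satisfying assignment. Each true literal then has value at most $X^*-4\delta$, so $f_0(X^*)\leq X^*-2\delta$.

The values $\hat X$, $p_i$, $q_i$, $f_0$ and the intermediate maxima and minima all lie in $[-12,-1]$. Compute a minimum as $\min(z+13,z'+13)-13$. Compute each of the other affine steps by first adding $13$ and then applying one more affine map. We obtain a circuit with a polynomial number $s$ of gates, whose values all have absolute value in $[1,12]$. Its maxima have negative operands, and its minima have positive operands. Each remaining gate is a map $z\mapsto\gamma z+b$ with $\gamma\in\{1-\eta,1,1+\eta\}$ whose operand and result have opposite signs.

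\emph{Removing the affine gates.} We approximate $\gamma$ by $\gamma'=\sum_{j=1}^m d_j\kappa^j$ with digits $d_j\in\{0,1\}$. If $\kappa=1$, then $\gamma\in\{0,1,2\}$, and this can be done exactly with $m=2$. Otherwise let $r_0=\gamma\leq R$, let $d_j=1$ exactly if $r_{j-1}\geq\kappa$, and let $r_j=r_{j-1}/\kappa-d_j$. Since $R/\kappa-1=R$ and $R>1$, all $r_j$ lie in $[0,R]$. Hence $0\leq\gamma-\gamma'=\kappa^mr_m\leq\kappa^mR$.

Suppose the operand $z$ is positive; the other case is symmetric. Let $e_j=z$ if $d_j=1$, and $e_j=1$ otherwise. Starting from a constant $y_m$, compute $y_{j-1}=M(y_j,e_j)$. Then
\[
y_0=\kappa^my_m+\sum_{j=1}^m\kappa^je_j,
\]
and we choose the rational $y_m$ so that $y_0=\gamma'z+b$. If $z\geq1/2$ and $y_0\leq-1/2$, then $y_j=y_{j-1}/\kappa-e_j\leq-1/2$ for all $j$ by induction. So the new gates are safe in that case.

Every original gate is $2$-Lipschitz in the maximum norm. Replacing all affine gates therefore changes each value by at most $13\cdot2^s\max|\gamma-\gamma'|$. A polynomial $m$ makes this at most $\delta$. As $\delta<1/2$, the resulting $\kappa$-circuit is safe, and its output $f$ is within $\delta$ of $f_0$.
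\end{proof}

We now run this circuit at a scale on which the errors of Lemma~\ref{lem:gates} are negligible. Suppose we have degrees $\rho_1,\rho_2,\ldots$ and a constant $\lambda>0$ with
\begin{equation}\label{eq:rho}
\ell(\rho_k)=-\lambda k+O(1).
\end{equation}
For a positive integer $K$ put $\Lambda=\lambda K$, and call $\ell(z)/\Lambda$ the \emph{level} of a degree $z$. Build a network $N$ from the circuit as follows. Replace $\min$ by $\otimes$, $\max$ by $\oplus$, and $M$ by the cycle \eqref{eq:cycle} with output $y$. Replace a constant $b<0$ by $\rho_{\lceil|b|K\rceil}$ and a constant $b>0$ by $1-\rho_{\lceil bK\rceil}$. The input becomes a variable $x$, which has no equation yet. We keep the names $f$ and $o$ for the output variables.

\begin{lemma}\label{lem:simulation}
Let $\otimes$ have exponents $\alpha<\beta$. One can compute in polynomial time an integer $K_0$ such that the following hold for all $K\geq K_0$.
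\begin{enumerate}
\item If $\psi$ is unsatisfiable, then every solution of $N$ with $f\leq x$ has $o\geq1-e^{-\Lambda/4}$, and all its values are positive.
\item If $\psi$ is satisfiable, then $N$ has a solution in which $x$ has level $X^*\in[-9,-7]$, $f$ has level at most $X^*-\delta/2$, and $o\leq e^{-\Lambda/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider any solution of $N$ in which $x$ has level $X\leq-5$. We compare the levels of the variables with the values of the circuit at $X$, in topological order. By \eqref{eq:rho}, each constant has error $O(1/K)$. As long as all earlier errors are below $1/2$, safety ensures the sign conditions of Lemma~\ref{lem:gates}. The next gate then at most doubles the error and adds $O(1/K)$. With $t$ gates, the total error is $O(2^t/K)$. Taking for $K_0$ a sufficiently large fixed multiple of $\lceil2^t/\delta\rceil$ keeps all errors at most $\delta/2$.

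Let $\psi$ be unsatisfiable, and take a solution with $f\leq x$. If $x$ had level $X\leq-5$, then $f$ would have level at least $\hat X+\delta/2>X$. So $x$ exceeds the degree $x_0$ of level $-5$. Our solution is thus a prefixpoint of $N$ with input $x_0$, and it lies above the least solution for that input. There all values are positive, and $o$ has level at least $\kappa-\delta/2\geq1/4$.

If $\psi$ is satisfiable, take any solution whose input has level $X^*$. Then $f$ has level at most $X^*-\delta/2$, and $o$ has level at most $-\kappa+\delta/2\leq-1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponents}]
The degrees $\rho_k=2^{-k}$ satisfy \eqref{eq:rho} with $\lambda=\ln2$. Choose $K\geq K_0$ of polynomial length with $e^{-\Lambda/4}\leq\varepsilon$, and add the equation $x=f\otimes1$ to $N$. If $\psi$ is unsatisfiable, every solution has $o\geq1-\varepsilon$. If $\psi$ is satisfiable, the second item of Lemma~\ref{lem:simulation} provides a prefixpoint with $o\leq\varepsilon$, so the least solution has $o\leq\varepsilon$. Apply Lemma~\ref{lem:network}.
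\end{proof}

For Theorem~\ref{thm:smooth} we must show that smooth t-norms have suitable exponents, and that they can produce the constants $\rho_k$ themselves. We write $x^{\otimes k}$ for the $k$-fold conjunction of $x$.

\begin{lemma}\label{lem:smooth}
A smooth t-norm is regular with exponents $(0,1)$ and satisfies $x\otimes y\asymp xy$ for $x,y>0$. Moreover, $\rho_k=(1/2)^{\otimes k}$ satisfies \eqref{eq:rho} for some $\lambda>0$.
\end{lemma}
\begin{proof}
Write $T(x,y)=x\otimes y$ and put $\theta(x)=\partial_2T(x,0)$. This function is continuously differentiable and non-decreasing, with $\theta(0)=0$ and $\theta(1)=1$. Differentiating $T(T(x,y),z)=T(x,T(y,z))$ at $z=0$ gives
\begin{equation}\label{eq:theta}
\theta(x\otimes y)=\theta(x)\theta(y).
\end{equation}
We claim that $\theta'>0$ on all of $[0,1]$.

An idempotent $e$ of a continuous t-norm satisfies $x\otimes e=\min(x,e)$ for all $x$ \cite{KMP}. Smoothness therefore excludes idempotents in $(0,1)$. For $y<1$ the powers $y^{\otimes k}$ decrease to an idempotent, hence to $0$. By \eqref{eq:theta}, $\theta(y)^k\to0$, so $\theta(y)<1$. Choosing $y<1$ with $\theta(y)>0$ and using monotonicity, we also get $\theta>0$ on $(0,1]$.

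Differentiating \eqref{eq:theta} at $y=1$ gives
\[
\theta'(x)\,\partial_2T(x,1)=\theta(x)\,\theta'(1).
\]
Near $x=1$ the factor $\partial_2T(x,1)$ is positive and $\theta$ is not constant. Thus $\theta'(1)>0$, and so $\theta'>0$ on $(0,1]$.

Put $\tau=\theta(1/2)\in(0,1)$. Then $\theta(\rho_k)=\tau^k$, so $\rho_k>0$. Taylor's formula gives
\[
\rho_{k+1}=T(1/2,\rho_k)=\tau\rho_k\,(1+O(\rho_k)).
\]
As $\rho_k\to0$, the ratio test shows that $\sum_k\rho_k$ converges. Hence $\rho_k/\tau^k$ has a positive finite limit, and $\theta'(0)=\lim_k\tau^k/\rho_k>0$. This proves the claim. It also proves \eqref{eq:rho} with $\lambda=-\ln\tau$, since $\rho_k\leq1/2$.

It follows that $\theta(x)\asymp x$, so \eqref{eq:theta} gives $x\otimes y\asymp xy$. Finally, $g=-\ln\theta$ is a generator, and $-g'(x)=\theta'(x)/\theta(x)\asymp1/x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Use the constants $\rho_k$ of Lemma~\ref{lem:smooth}. By duality, $1-\rho_k$ is the $k$-fold disjunction of $1/2$. Repeated squaring thus computes both $\rho_k$ and $1-\rho_k$ with $O(\log k)$ equations from one shared constant $1/2$. Extend $N$, using auxiliary variables for subterms, by
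\[
o'=o^{\otimes64},\qquad z=o'\oplus(z\otimes z),\qquad x=f\oplus z.
\]
Choose $K\geq K_0$ of polynomial length such that $\delta\Lambda$ exceeds a sufficiently large constant, depending only on $\otimes$ and $\varepsilon$. We use that $\otimes$ and $\oplus$ are Lipschitz and that $a\otimes b=O(ab)$.

Let $\psi$ be unsatisfiable. Every solution has $f\leq x$, so $1-o'=O(e^{-\Lambda/4})$ by Lemma~\ref{lem:simulation}. Also $1-(z\otimes z)=O(1-z)$. Therefore
\[
1-z=(1-o')\otimes\bigl(1-(z\otimes z)\bigr)\leq O(e^{-\Lambda/4})\,(1-z),
\]
which forces $z=1$.

Let $\psi$ be satisfiable. Take the solution of $N$ from the second item of Lemma~\ref{lem:simulation}. Set $z=e^{-15\Lambda}$, and evaluate $o'$ and the auxiliary variables exactly. Then $o'=O(e^{-16\Lambda})$, so
\[
o'\oplus(z\otimes z)=O(e^{-16\Lambda})\leq z.
\]
The levels of $f$ and $z$ are both at most $X^*-\delta/2$. By Lemma~\ref{lem:gates}, $f\oplus z$ has level at most $X^*-\delta/2+O(1/\Lambda)\leq X^*$, so $f\oplus z\leq x$. We have found a prefixpoint, and the least solution has $z\leq e^{-15\Lambda}\leq\varepsilon$. On the other hand, every solution of $N$ with input $x=1$ extends to a solution with $z=1$. Lemma~\ref{lem:network} completes the proof.
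\end{proof}

By Proposition~\ref{prop:basic}, the same instances show that skeptical reasoning under the preferred semantics is \coNP-hard on bipartite wAFs, for every smooth t-norm. For classical bipartite AFs this problem is tractable \cite{Dunne}.

For the product t-norm, the construction has consequences that do not mention intervals. On frameworks without supports, DF-QuAD computes the sequence $w,F(w),F^2(w),\ldots$.

\begin{corollary}\label{cor:product}
Let $\otimes$ be the product. For wAFs restricted as in Theorem~\ref{thm:smooth}, it is \coNP-hard to decide whether \eqref{eq:af} has a unique solution, and whether the sequence $F^k(w)$ converges.
\end{corollary}
\begin{proof}
As $w=F(0)$, Proposition~\ref{prop:basic} shows that both properties are equivalent to $x^-=x^+$. They fail if $\psi$ is satisfiable. Otherwise every solution has $z=x=1$, and all its values are positive. A cycle \eqref{eq:cycle} reads $y=ab+b(1-a)y$, which determines $y$ when $a>0$. So all remaining variables are determined in topological order.
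\end{proof}

In a \emph{Galton--Watson game} \cite{HM}, two players alternately move a token from a node of a random tree to one of its children. A player who cannot move loses. The game is a draw if neither player can force a win.

\begin{corollary}\label{cor:gw}
Fix $0<\varepsilon<1/2$. Given a multitype branching process in which each node has at most two children, it is \NP-hard to distinguish draw probability at least $1-\varepsilon$ from draw probability $0$.
\end{corollary}
\begin{proof}
Take the wAF of Theorem~\ref{thm:smooth} for the product. For each attacker $b$ of $a$, give a node of type $a$ a child of type $b$, independently with probability $w_b$. Let $L_a$ and $W_a$ be the probabilities that the player to move at type $a$ loses and wins, respectively. In a finitely branching tree, a forced win takes a bounded number of moves. So $(L,W)$ is the least solution of
\[
L_a=\prod_b\bigl(1-w_b(1-W_b)\bigr),\qquad 1-W_a=\prod_b(1-w_bL_b).
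\]
Under the substitution $x^-_a=w_aL_a$ and $x^+_a=w_a(1-W_a)$, these are the fixpoint equations of $\Gamma_D$. The draw probability at type $z$ is therefore $x^+_z-x^-_z$.
\end{proof}

\section{Alternative Conjunctions}\label{sec:alternative}

We now turn to t-norms that are not smooth. By the proof of Proposition~\ref{prop:basic}, the pair $\mu=(x^-,1-x^+)$ is the least fixpoint of the monotone map $H$ given by
\begin{equation}\label{eq:H}
p_a=w_a\otimes\bigotimes_{b\text{ attacks }a}q_b,\qquad
q_a=(1-w_a)\oplus\bigoplus_{b\text{ attacks }a}p_b.
\end{equation}
The \L{}ukasiewicz case below uses the max-strategy iteration of Gawlitza and Seidl \cite{GS}, which needs only linearly many rounds here.

\begin{proposition}\label{prop:easy}
For the G\"odel and the \L{}ukasiewicz t-norm, the grounded interpretation of a wAF with rational weights in binary can be computed exactly in polynomial time.
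\end{proposition}
\begin{proof}
For the G\"odel t-norm, the increasing iterates $H^k(0)$ use only the values $0$, $1$, $w_a$ and $1-w_a$. So they stabilize after polynomially many steps.

For the \L{}ukasiewicz t-norm, $H(z)$ is $Bz+c$ truncated to $[0,1]$, where $B$ is a $0/1$ matrix. For a set $I$ of coordinates, let $\mu^I$ be the least fixpoint when all other coordinates are held at $0$. Start with $I=\emptyset$. While some $i\notin I$ has $(B\mu^I+c)_i>0$, add it to $I$. Throughout, $\mu^I\leq\mu$ and $\mu^I$ is positive on $I$. At the end $\mu^I$ is a fixpoint of $H$, so it equals $\mu$.

We can compute $\mu^I$ by linear programming, because it is the greatest point of
\[
Q=\{z\mid z_i=0\text{ for }i\notin I,\ \ 0\leq z_i\leq\min(1,(Bz+c)_i)\text{ for }i\in I\}.
\]
Positivity gives $\mu^I\in Q$. Suppose that $z\in Q$ and that $J=\{i\mid z_i>\mu^I_i\}$ is not empty. The iterates $z^0=0,z^1,\ldots$ converging to $\mu^I$ lie on a finite grid, so they reach it. Choose $i\in J$ that reaches its final value earliest, at step $k\geq1$. Since $0<\mu^I_i<1$, we have
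\[
(Bz^{k-1}+c)_i=\mu^I_i=(B\mu^I+c)_i.
\]
So every $j$ with $B_{ij}>0$ has its final value at step $k-1$, and is not in $J$. Then $z_i\leq(Bz+c)_i\leq\mu^I_i$, a contradiction.
\end{proof}

For strict t-norms, the relevant property is that small relative changes are never amplified. The \emph{elasticity} of a regular t-norm is
\[
E(x)=\frac{g'(1-x)\,g(x)}{g'(x)\,g(1-x)}\qquad(0<x<1).
\]
A t-norm is \emph{semialgebraic} if its graph is defined by a Boolean combination of polynomial inequalities with integer coefficients.

\begin{proposition}\label{prop:real}
If $\otimes$ is semialgebraic, then $\Grd^*(\otimes)\in\AR$. If it is also regular with non-decreasing elasticity, then $\Grd^*(\otimes)\in\ER\cap\AR$.
\end{proposition}
\begin{proof}
The graph of $H$ has an existential definition of polynomial size, using repeated squaring for weights $2^{-k}$. For a coordinate $s$, we have $\mu_s\leq r$ exactly if some fixpoint $z$ has $z_s\leq r$. This gives the first claim.

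For a strict t-norm, a conjunction is positive exactly if both operands are, and a disjunction exactly if at least one is. So $I=\{i\mid\mu_i>0\}$ is computable in polynomial time. It remains to show that $\mu_s>r$ if and only if there is a vector $z$ with
\begin{equation}\label{eq:cert}
z_s>r,\qquad\text{and for all $i$: }\ z_i=0\ \text{ or }\ \bigl(i\in I\text{ and }z_i<H_i(z)\bigr).
\end{equation}

Change coordinates by the increasing bijection $x\mapsto\omega=1/g(x)$ onto $[0,\infty]$. We claim that in these coordinates $H(tz)\leq tH(z)$ for $t\geq1$. Constants satisfy this, and $\otimes$ becomes the homogeneous map $(1/\omega_1+1/\omega_2)^{-1}$. For $\oplus$, put $h(\omega)=g(1-x)$, so that $E=d\ln h/d\ln\omega$. For $\omega_1,\omega_2\in(0,\infty)$, the value $S=(t\omega_1)\oplus(t\omega_2)$ satisfies $h(S)=h(t\omega_1)+h(t\omega_2)$. Differentiating, and using $S\geq t\omega_1,t\omega_2$, we obtain
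\[
E(S)h(S)\,\frac{d\ln S}{d\ln t}=E(t\omega_1)h(t\omega_1)+E(t\omega_2)h(t\omega_2)\leq E(S)h(S).
\]
So $S/t$ is non-increasing in $t$. The claim follows, and it extends to $0$ and $\infty$ by continuity.

Let $z$ satisfy \eqref{eq:cert}, so that its coordinates are finite. If $z\not\leq\mu$, let $t>1$ be the maximum of $z_i/\mu_i$ over $I$, attained at $i$. Then $z\leq t\mu$ and
\[
z_i<H_i(z)\leq H_i(t\mu)\leq t\mu_i=z_i,
\]
which is impossible. Hence $z\leq\mu$ and $\mu_s>r$.

Conversely, if $\mu_s>r$, then $H^k(0)_s>r$ for some $k$. Put $H_\epsilon=\min((1-\epsilon)H,1/\epsilon)$ and $z=H_\epsilon^k(0)$. Then $z\leq\mu$ and $z\leq H_\epsilon(z)$. By continuity, $z_s>r$ for small $\epsilon>0$. So $z$ satisfies \eqref{eq:cert}.
\end{proof}

A problem in $\ER$ is not \coNP-hard under many-one reductions unless $\coNP\subseteq\ER$. Barring this inclusion, the two cases of the next theorem exclude each other.

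\begin{theorem}\label{thm:dichotomy}
Let $\otimes$ be a regular semialgebraic t-norm whose elasticity is monotone, in either direction. Then $\otimes$ has exponents $(\alpha,\beta)$. If $\alpha<\beta$, then $\Grd^*(\otimes)$ is \coNP-hard. If $\alpha\geq\beta$, then $\Grd^*(\otimes)\in\ER\cap\AR$.
\end{theorem}
\begin{proof}
With $T(x,y)=x\otimes y$ we have $g'(x)/g'(1/2)=\partial_1T(x,1/2)/\partial_2T(x,1/2)$, which is a semialgebraic function. By Puiseux expansion, $-g'(x)\sim c\,x^{-\alpha-1}$ and $-g'(1-x)\sim c'x^{\beta-1}$ as $x\to0$, with $c,c'>0$ and rational $\alpha,\beta$. Since $g(0)=\infty$ and $g(1)=0$, we have $\alpha\geq0$ and $\beta>0$. These are the exponents, and Theorem~\ref{thm:exponents} covers $\alpha<\beta$.

Let $\alpha\geq\beta$. Integrating the two expansions gives $E(x)\to\beta/\alpha\leq1$ as $x\to0$. If $E$ is non-increasing, then $E\leq1$ everywhere, and $E(x)E(1-x)=1$ forces $E=1$. So $E$ is non-decreasing in any case, and Proposition~\ref{prop:real} applies.
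\end{proof}

We illustrate the results with three standard families \cite{KMP}.

\medskip\noindent\textbf{Frank:}
The t-norms $\log_s\bigl(1+(s^x-1)(s^y-1)/(s-1)\bigr)$ are smooth for $0<s<\infty$, where $s=1$ is the product. The limits $s=0$ and $s=\infty$ are the G\"odel and \L{}ukasiewicz t-norms. Thus $\Grd$ is in polynomial time at both ends of the family and \coNP-hard everywhere in between.

\medskip\noindent\textbf{Hamacher:}
The t-norms $xy/(\nu+(1-\nu)(x+y-xy))$ are smooth for $\nu>0$, so $\Grd$ is \coNP-hard. For $\nu=0$, smoothness fails only at the point $(0,0)$. The generator is then $(1-x)/x$, so $\alpha=\beta=1$ and $E=1$, and $\Grd^*$ is in $\ER\cap\AR$. With all weights $1/2$, equation \eqref{eq:af} for the odds $\omega_a=x_a/(1-x_a)$ becomes
\[
\omega_a=\frac1{1+\sum_{b\text{ attacks }a}\omega_b}.
\]
This is the h-categoriser of Besnard and Hunter \cite{BH}.

\medskip\noindent\textbf{Schweizer--Sklar:}
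For rational $\alpha>0$, the t-norm $(x^{-\alpha}+y^{-\alpha}-1)^{-1/\alpha}$ has generator $x^{-\alpha}-1$ and exponents $(\alpha,1)$. Its elasticity is $m(x)/m(1-x)$, where $m(x)=(1-x^\alpha)/(1-x)$ is a chord slope of $x^\alpha$ and hence monotone. So $\Grd^*$ is \coNP-hard for $\alpha<1$ and in $\ER\cap\AR$ for $\alpha\geq1$. The transition at $\alpha=1$ is again the t-norm of the h-categoriser.

\section{Related Work and Conclusions}\label{sec:conclusions}

We have shown that the interval-valued grounded semantics of weighted AFs is \coNP-hard for every smooth t-norm, and we have identified t-norms that behave better.

The framework and the question come from Brewka et al.\ \cite{wADF}. Their hardness result concerns admissibility under the flat ordering, and its difficulty lies in a single application of the operator. Bogaerts \cite{Bog} derives interval approximations for wADFs from approximation fixpoint theory. This line is continued in \cite{VBD} and, for fuzzy logic programs, in \cite{KHS}. In gradual argumentation, contraction conditions guarantee fast convergence \cite{Pot}. Corollary~\ref{cor:product} shows that no polynomial-time test can characterize convergence of DF-QuAD, even on bipartite attack graphs, unless $\mathsf{P}=\NP$.

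Hardness results for extremal fixpoints are known in other settings. Ours differs from the closest ones in the following respects.
\begin{enumerate}
\item Least fixpoints are \NP-hard to compute for monotone maps given by arbitrary Boolean circuits \cite{EPRY}, and so are the fixpoints of integer bound propagation \cite{BKNV}. Our systems have no rounding and no case distinctions. They use one fixed smooth operation and its dual.
\item For polynomial systems with nonnegative coefficients, approximating the least fixpoint is hard for the arithmetic problem PosSLP \cite{EY}. Extinction probabilities of branching processes, in contrast, can be approximated in polynomial time \cite{ESY}. Corollary~\ref{cor:gw} shows that playing a game on the random tree brings \NP-hardness.
\item Bodirsky, Loho and Skomra \cite{BLS} simulate maxima and averages by polynomial constraints with doubly exponential constants, in order to reduce stochastic games to semidefinite programming. We use the same idea of computing with exponents. Their constraints are convex, whereas the cycle of Lemma~\ref{lem:gates} lets us combine minimum, maximum and amplification.
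\end{enumerate}

The auxiliary Lemma~\ref{lem:circuit} combines two old devices: carrying a signal together with its negation \cite{Gold}, and repeated folding \cite{BN}. Up to reversing the order, its gates are max-closed semilinear constraints in the sense of \cite{BM}. The scaling argument in Proposition~\ref{prop:real} is standard for monotone nonexpansive maps; see \cite{BGKW} for a related use of strict inequalities.

Several questions remain. For the product we have \coNP-hardness and membership in $\AR$, but no completeness result. Membership in $\ER\cap\AR$ does not provide a polynomial-time algorithm. For $0<\alpha<\beta$ we do not know whether hardness persists for ordinary binary weights. Finally, our cycles consist of arguments of weight exactly $1$, and our proof says nothing about frameworks in which all weights are bounded away from $1$.

\end{document}
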